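# A short proof of strong convergence for the modified Polak–Ribière–Polyak method with the Armijo line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhou [ANZIAM J., 55 (2014) E79–E89] studied the modified Polak–Ribière–Polyak method with Armijo backtracking from the trial step $\tau|g_k^Td_k|/\|d_k\|^2$. They proved that the gradients tend to zero if the level set is bounded and the gradient is Lipschitz continuous near it. We give a simpler proof, which needs no lower bound on the step size and no mean value estimate. One further paragraph shows that the Lipschitz condition can be omitted: continuous differentiability and a bounded level set suffice. We also recover the R-linear rate for twice continuously differentiable functions, when the iterates converge to a stationary point with positive definite Hessian.

*Subject class:* 90C30, 65K05

*Keywords:* conjugate gradients; PRP method; Armijo line search; strong convergence

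## Contents

1. Introduction
2. Convergence properties
3. Convergence without the Lipschitz condition
4. Conclusions

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. We are concerned with the possibly non-convex problem

$$\min f(x),\quad x\in\mathbb R^n. \tag{1}$$

Write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, and let $\|\cdot\|$ be the Euclidean norm. The modified Polak–Ribière–Polyak (MPRP) method of Zhang, Zhou and Li [8] treats (1) by the iteration $x_{k+1}=x_k+\alpha_kd_k$, where $d_0=-g_0$ and

$$d_k=-g_k+\frac{(g_k^Ty_{k-1})\,d_{k-1}-(g_k^Td_{k-1})\,y_{k-1}}{\|g_{k-1}\|^2},\quad k\ge1. \tag{2}$$

The numerator is orthogonal to $g_k$, so

$$g_k^Td_k=-\|g_k\|^2. \tag{3}$$

Fix $\rho,\delta\in(0,1)$ and $\tau>0$, and put $\sigma_k=\tau|g_k^Td_k|/\|d_k\|^2$. The Armijo line search takes $\alpha_k$ to be the largest $\alpha\in\{\sigma_k\rho^j\mid j=0,1,2,\dots\}$ with

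$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha\,g_k^Td_k. \tag{4}$$

The method stops if it reaches a stationary point. We therefore assume that $g_k\ne0$, and hence $d_k\neq 0$, for all $k$.

Under Assumption 1 below, Zhang et al. [8] obtained $\liminf\|g_k\|=0$ with a different backtracking rule. The main theorem of Li and Zhou [5, Theorem 3] states that, under the same assumption, the line search (4) gives strong convergence, that is, $\lim\|g_k\|=0$. Trial steps of the form $\sigma_k$ were used earlier by Grippo and Lucidi [3] for the unmodified PRP method. Li, Ni and Zhang [4] treated non-Lipschitz gradients with another PRP-type method, which truncates the conjugate parameter and uses a Wolfe line search.

The proof in [5] rests on a uniform lower bound for $\alpha_k$. It distinguishes whether the first trial step is accepted, applies the mean value theorem and the Lipschitz condition to the last rejected step, and combines the resulting bound with an estimate of $\|d_k\|$. We keep only the estimate of $\|d_k\|$, which takes two lines. In place of the step size analysis, we apply at a limit point the same fact that makes backtracking terminate.

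Such limit arguments are classical; see Polak [7] and Bertsekas [1, Section 1.2]. The conclusion $g_k^Td_k/\|d_k\|\to0$ of our Lemma 2 is classical too; see Ortega and Rheinboldt [6, Chapter 14]. Our contribution is to shorten the proof in [5] by this route, and to show that the route also removes the Lipschitz condition with no change to the algorithm. None of our proofs relies on a cited result.

Section 2 proves the strong convergence theorem and then recovers the local rate of [5, Theorem 4]. Section 3 removes the Lipschitz condition.

## 2 Convergence properties

The hypotheses of [5] are as follows.

**Assumption 1.**

1. The set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.
2. There is $L>0$ such that $\|g(x)-g(z)\|\le L\|x-z\|$ for all $x,z$ in a neighbourhood of $\Omega$.

Let $p_k=\|g_k\|^2d_k/\|d_k\|^2$, the orthogonal projection of $-g_k$ onto the line spanned by $d_k$. By (3),

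$$g_k^Tp_k=-\|p_k\|^2,\qquad 0<\|p_k\|=\frac{\|g_k\|^2}{\|d_k\|}\le\|g_k\|. \tag{5}$$

Since $\sigma_kd_k=\tau p_k$, the iteration is $x_{k+1}=x_k+t_kp_k$, where $t_k$ is the largest $t$ in the fixed set $T=\{\tau,\tau\rho,\tau\rho^2,\dots\}$ with

$$f(x_k+tp_k)\le f(x_k)-\delta t\|p_k\|^2. \tag{6}$$

Such a $t$ exists. Indeed, whenever $g(x)^Tp=-\|p\|^2\neq0$, the definition of the derivative and $\delta<1$ give

$$f(x+tp)<f(x)-\delta t\|p\|^2\quad\text{for all small }t>0. \tag{7}$$

**Lemma 2.** *If $\Omega$ is bounded, then $p_k\to0$.*

**Proof:** The iterates lie in the compact set $\Omega$, so the pairs $(x_k,p_k)$ are bounded by (5). Suppose that a subsequence tends to $(x,p)$ with $p\ne0$. Then $g(x)^Tp=-\|p\|^2$, so the strict inequality in (7) holds for some $t\in T$. By continuity, this same $t$ satisfies (6) for all large $k$ in the subsequence. For these $k$ we have $t_k\ge t$, and hence

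$$f(x_k)-f(x_{k+1})\ge\delta t\|p_k\|^2\to\delta t\|p\|^2>0.$$

This is impossible, because $f(x_k)$ decreases to a finite limit. ∎

**Theorem 3** (Li and Zhou). *Under Assumption 1, the MPRP method with the line search (4) satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof:** For $k\ge1$, (5), (2) and the Cauchy–Schwarz inequality give

$$\frac{\|g_k\|}{\|p_k\|}=\frac{\|d_k\|}{\|g_k\|}\le1+\frac{2\|y_{k-1}\|\,\|d_{k-1}\|}{\|g_{k-1}\|^2}=1+\frac{2\|y_{k-1}\|}{\|p_{k-1}\|}. \tag{8}$$

Since $\|y_{k-1}\|\le L\|x_k-x_{k-1}\|\le L\tau\|p_{k-1}\|$, Lemma 2 yields $\|g_k\|\le(1+2L\tau)\|p_k\|\to0$. ∎

This completes the proof of the main theorem. The bound with constant $1+2L\tau$ is inequality (13) of [5], written in terms of $p_k$. We used the Lipschitz condition once, between consecutive iterates. It therefore does not matter whether rejected trial points leave the neighbourhood in Assumption 1, a possibility that a mean value argument has to address.

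For completeness we also prove the local rate. The argument is the standard one for a strongly convex function, as in [5].

**Theorem 4** (Li and Zhou). *Suppose that $f$ is twice continuously differentiable, and that the iterates of the MPRP method with the line search (4) tend to a stationary point $x^*$ at which $\nabla^2f(x^*)$ is positive definite. Then, for some $c>0$ and $r\in(0,1)$,*

$$\|x_k-x^*\|^2\le c\,r^k\quad\text{for all }k\ge0.$$

**Proof:** Choose a ball $B$ centred at $x^*$ on which the eigenvalues of $\nabla^2f$ lie in an interval $[m,M]$ with $m>0$. Then $g$ is $M$-Lipschitz on $B$, and Taylor's theorem gives

$$\frac m2\|z-x\|^2\le f(z)-f(x)-g(x)^T(z-x)\le\frac M2\|z-x\|^2,\quad x,z\in B. \tag{9}$$

Fix $t\in T$ with $Mt\le1-\delta$, and put $e_k=f(x_k)-f(x^*)$ and $C=1+2M\tau$. Since $\|p_k\|\le\|g_k\|\to0$, there is $K\geq 1$ such that $x_{k-1}$, $x_k$ and $x_k+tp_k$ lie in $B$ for all $k\ge K$. For these $k$, the upper bound in (9) shows that $t$ satisfies (6), while (8) gives $\|g_k\|\le C\|p_k\|$ as before. Thus

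$$e_k-e_{k+1}\ge\delta t\|p_k\|^2\ge\delta t\,\|g_k\|^2/C^2.$$

The lower bound in (9), with $(x,z)=(x^*,x_k)$ and then $(x,z)=(x_k,x^*)$, gives

$$\frac m2\|x_k-x^*\|^2\le e_k\le g_k^T(x_k-x^*)-\frac m2\|x_k-x^*\|^2\le\frac{\|g_k\|^2}{2m}.$$

Hence $e_{k+1}\le re_k$ with $r=1-2m\delta t/C^2$. Here $r\in(0,1)$, because $0<2m\delta t\le2\delta(1-\delta)<1$. It follows that $\|x_k-x^*\|^2\le(2e_K/m)\,r^{k-K}$ for $k\ge K$. A large enough $c$ also covers the finitely many $k<K$. ∎

## 3 Convergence without the Lipschitz condition

Neither Lemma 2 nor inequality (8) uses the second part of Assumption 1, and together they suffice for strong convergence. Inequality (8) controls $g_k$ unless $\|p_k\|$ has just more than doubled, and during a run of such doublings the iterates hardly move.

**Theorem 5.** *If $f$ is continuously differentiable and $\Omega$ is bounded, then the MPRP method with the line search (4) satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

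**Proof:** By Lemma 2, $\|x_{k+1}-x_k\|\le\tau\|p_k\|\to0$. As $g$ is uniformly continuous on the compact set $\Omega$, also $y_k\to0$. The set

$$J=\{j\ge1\mid\|p_j\|\le2\|p_{j-1}\|\}$$

is infinite, because the positive numbers $\|p_j\|$ tend to zero. By (8),

$$\|g_j\|\le\|p_j\|+4\|y_{j-1}\|\to0\quad\text{as }j\to\infty\text{ in }J. \tag{10}$$

For $k\ge\min J$, let $j(k)$ be the largest element of $J$ not exceeding $k$. Then $j(k)\to\infty$. For $j(k)\le i<k$ we have $i+1\notin J$, that is, $\|p_i\|<\|p_{i+1}\|-\|p_i\|$. Summing these inequalities gives

$$\|x_k-x_{j(k)}\|\le\tau\sum_{i=j(k)}^{k-1}\|p_i\|\le\tau\|p_k\|\to0.$$

By uniform continuity $g_k-g_{j(k)}\to0$, and (10) gives $g_k\to0$. ∎

Passing from a subsequence to the whole sequence by bounding the distance travelled is familiar from trust-region methods [2, Section 6.4]. We have not found Theorem 5, or this use of the set $J$, in the literature.

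Theorem 5 cannot be reached through a uniform lower bound on $\alpha_k$, because such a bound may fail. Take $n=1$ and $f(x)=|x|^{3/2}$, so that $d_k=p_k=-g_k$. Each map $x\mapsto x-tg(x)$ with $t\in T$ is finite-to-one, so the method terminates for only countably many starting points. For every other starting point, (4), $f\ge0$ and Theorem 5 give

$$\alpha_k\le\frac{f(x_k)}{\delta g_k^2}=\frac{4|x_k|^{1/2}}{9\delta}\to0.$$

## 4 Conclusions

The strong convergence theorem of Li and Zhou follows from one limit argument and one estimate of the search direction, with no analysis of rejected steps. The same two ingredients, with a doubling argument, extend it to every continuously differentiable function whose initial level set is bounded. Since the algorithm is unchanged, we refer to [5] for numerical experiments.
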